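# THE COST OF MULTIPLE MINIMIZERS IN PROXIMAL POINT METHODS WITH LARGE REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a quadratic error bound with constant $\alpha$, proximal point iterates with a small regularization parameter converge at a rate that depends neither on the dimension nor on the shape of the solution set. We show that both features are lost, for every deterministic method built from exact proximal steps, when the parameters are required to be at least $\mu>2\alpha$. The error bound is assumed on all of $\mathbb R^n$, and we count the steps needed to reach a fixed small accuracy as $n\to\infty$. Let $\lambda=\mu/(2\alpha)$. If there are at most $M$ minimizers, where $2\le M\le e^{o(n)}$, the optimal count is $((\lambda+1)/2)^{n/2+o(n)}$. It is exponentially larger if exponentially many minimizers are allowed, while for a unique minimizer the base is $(\lambda+3)/4$. Convex solution sets are exponentially harder than one point and exponentially easier than two. Their base is located to within $1/4$.

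**Key words.** proximal point, error bound, multiple minima, oracle complexity, Santaló inequality

**AMS subject classifications.** 90C26, 90C60, 52A40

## 1. Introduction

We study the problem of minimizing a lower semicontinuous function $f:\mathbb R^n\to\mathbb R$ with minimum value $f^*$ and nonempty solution set $X$. We assume the error bound

$$f(x)-f^*\ge\alpha D(x,X)^2\quad\text{for all }x\in\mathbb R^n,\tag{1.1}$$

where $\alpha>0$ and $D(x,X)$ is the Euclidean distance from $x$ to $X$. A *proximal step* with center $q$ and parameter $\mu$ returns a point

$$p\in\arg\min\Big\{f(x)+\frac\mu2\|x-q\|^2:x\in\mathbb R^n\Big\}$$

and the value $f(p)$.

Rockafellar [13] obtained convergence rates for convex problems with one solution, and Luque [9] allowed multiple solutions. Hager and Zhang [4, 5] removed convexity. Under a local form of (1.1), Theorem 3.2 of [4] shows that almost exact steps with sufficiently small $\mu$ reduce the distance to $X$ by a factor independent of the dimension and of $X$. Section 4 of [4] analyzes weaker acceptance criteria, in particular for nonconvex functions with a locally convex solution set. More recently, Rebjock and Boumal [12] described the local consequences of (1.1) for $C^2$ functions. Liao, Ding, and Zheng [7] proved linear convergence for weakly convex functions whose growth dominates their nonconvexity.

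We ask how far the restriction to small $\mu$ can be relaxed. The question matters because a larger $\mu$ makes the subproblem easier. Put $\lambda=\mu/(2\alpha)$. Comparing $p$ with a minimizer nearest to $q$ gives $D(p,X)\le\sqrt\lambda\,D(q,X)$, so the usual iteration works when $\lambda<1$. From now on, $\lambda>1$ is fixed.

A *method* is any deterministic procedure that chooses centers and parameters $\mu_k\ge\mu$ adaptively and learns about $f$ only through proximal steps. It is given $n$, $\alpha$, a class $\mathcal X$ containing $X$, and a point $x_0$ with $D(x_0,X)\le1$. It must output a point within $\epsilon$ of $X$, whichever minimizers the steps return. Let $N(\mathcal X)$ be the smallest worst-case number of steps. Other computation is free.

A covering argument, in the spirit of optimistic search [10], gives $N(\mathcal X)\le\lambda^{n/2+o(n)}$ for every class and fixed $\epsilon$. One covers the unit ball by balls of radius $(1-1/n)\lambda^{-1/2}$ as in [14], takes a step at each center, and repeats from the best point. We show that the true complexity depends on the shape of $X$.

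Let $\mathcal X_M$ denote the sets with at most $M$ points and $\mathcal X_c$ the closed convex sets. Fix $0<\epsilon\le\lambda^{-1/2}$. Our first main result is

$$\lim_{n\to\infty}N(\mathcal X_M)^{2/n}=\frac{\lambda+1}2\qquad\text{if }M\ge2\text{ and }\log M=o(n).\tag{1.2}$$

The range of $M$ is sharp at both ends. If $M\ge e^{\delta n}$ for some $\delta>0$, the lower limit is strictly larger. For $M=1$, which serves as our point of comparison, the limit is $(\lambda+3)/4$. Our second main result is

$$\frac{\lambda+3}4<\liminf_{n\to\infty}N(\mathcal X_c)^{2/n}\le\limsup_{n\to\infty}N(\mathcal X_c)^{2/n}\le b_c:=\begin{cases}\sqrt\lambda,&\lambda\le4,\\(\lambda+4)/4,&\lambda\ge4.\end{cases}\tag{1.3}$$

Note that $b_c\le(\lambda+4)/4$ and $b_c<(\lambda+1)/2$. For example, at $\mu=8\alpha$ the covering argument has base $4$. The true base is $1.75$ for one minimizer and $2.5$ for two, and both limits in (1.3) lie in $(1.75,2]$.

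The lower bounds use a resisting oracle, as in Nemirovsky and Yudin [11], and the principle that a limited number of directions explores little of a sphere, as in Bárány and Füredi [2]. The upper bounds discard candidates as in the halving algorithm [8]. For convex sets, the centers are chosen through the functional Santaló inequality [1, 6]. Reading that inequality as a bound on correlations follows Fathi [3].

Sections 2 and 3 give the lower bounds for finite and convex solution sets. Section 4 gives the upper bounds.

**1.1. Notation.** After dividing $f$ by $\alpha$, we take $\alpha=1$. A step then minimizes $f+\lambda'\|\cdot-q\|^2$ for some $\lambda'\ge\lambda$. When $\lambda'=\lambda$,

$$D(p,X)^2\le f(p)-f^*\le\lambda D(q,X)^2-\lambda\|p-q\|^2.\tag{1.4}$$

We write $\mathcal B_r(y)$ for a closed ball, $\mathcal S$ for the unit sphere, and $a_+=\max\{a,0\}$. For $0<t<1$, the normalized measure $\kappa(t)$ of a cap $\{z\in\mathcal S:\langle z,e\rangle\ge t\}$, $e\in\mathcal S$, satisfies the standard estimates

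$$\frac1{4n}(1-t^2)^{(n-1)/2}\le\kappa(t)\le\frac12(1-t^2)^{(n-1)/2}.\tag{1.5}$$

We also use Lévy's inequality [15, Thm. 5.1.4]. There is an absolute constant $c>0$ such that, for $z$ uniform on $\mathcal S$, $G$ 1-Lipschitz, and $s>0$,

$$\Pr\{G(z)\ge\mathbb EG+s\}\le2e^{-cns^2}.\tag{1.6}$$

## 2. Lower bounds for finite solution sets

All three families of examples come from one construction.

**Lemma 2.1.** *Let $0<P<1$, $1\le h<\lambda(1-P^2)$, and $\epsilon\le\lambda^{-1/2}$. Suppose that for every choice of $e_1,\dots,e_N\in\mathcal S$, some compact $X\in\mathcal X$ has these properties:*

(L0) $D(0,X)=1$.

(L1) $\langle e_i,x\rangle\le P$ *for all $i$ and all $x\in X$.*

(L2) $D(Pe_i,X)^2\le h$ *for all $i$.*

*Then $N(\mathcal X)\ge N$, even if $f$ is known to be locally Lipschitz.*

*Proof.* Run a method from $x_0=0$ for at most $N-1$ steps. Write its $i$th center as $q_i=\|q_i\|e_i$ with $e_i\in\mathcal S$, and let $\lambda_i\ge\lambda$ be its parameter. Answer with the point $p_i=Pe_i$ and the value $h$. Treat the output, if there is one, as a further center, and pad the list to length $N$.

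Choose $X$ for these directions. By (L0) and (L1),

$$D(q_i,X)^2\ge1-2P\|q_i\|+\|q_i\|^2=1-P^2+\|p_i-q_i\|^2.\tag{2.1}$$

Since $1-P^2>1/\lambda$, the output is not within $\epsilon$ of $X$.

It remains to find a function that gives these answers. Let $T=\{p_1,\dots,p_N\}$ and

$$f(x)=\min\big\{KD(x,X)+D(x,X)^2,\ \ h+KD(x,T)+D(x,T)^2\big\}.$$

Its solution set is $X$ and $f^*=0$. By (L2), $D(x,X)\le\sqrt h+D(x,T)$, so (1.1) holds when $K\ge2\sqrt h$.

For any nonempty closed set $W$, we have $\|x-q_i\|^2\ge D(q_i,W)^2-2D(q_i,W)D(x,W)$. Take $K\ge2\lambda_iD(q_i,W)$ for all $i$ and for $W=X,T$. Then

$$f(x)+\lambda_i\|x-q_i\|^2\ge\min\{\lambda_iD(q_i,X)^2,\ h+\lambda_iD(q_i,T)^2\}=h+\lambda_i\|p_i-q_i\|^2,$$

by (2.1) and the fact that $p_i$ is a nearest point of $T$ to $q_i$. Since $f(p_i)\le h$, the point $p_i$ is a minimizer and $f(p_i)=h$. ∎

**Theorem 2.2.** *Let $\epsilon\le\lambda^{-1/2}$. Then $\liminf N(\mathcal X_M)^{2/n}$ is at least $(\lambda+3)/4$ for $M=1$ and at least $(\lambda+1)/2$ for $M\ge2$. It exceeds $(\lambda+1)/2$ if $M\ge e^{\delta n}$ for a fixed $\delta>0$.*

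*Proof.* We apply Lemma 2.1 with $P=t$. If $N<(1-t^2)^{-(n-1)/2}$, then (1.5) gives $z\in\mathcal S$ with $|\langle e_i,z\rangle|\le t$ for all $i$.

For $X=\{z\}$, take $h=1+3t^2$. The condition $h<\lambda(1-t^2)$ reads $1/(1-t^2)<(\lambda+3)/4$. For $X=\{z,-z\}$, take $h=1+t^2$. The condition now reads $1/(1-t^2)<(\lambda+1)/2$. This proves the first two claims.

For the third, let $t_0^2=(\lambda-1)/(\lambda+1)$. Choose $0<s<t_0/2$ so small that $m=\lceil n^3(1-s^2)^{-n/2}\rceil\le e^{\delta n}$ for large $n$. Set

$$t^2=t_0^2+\frac{t_0s}{\lambda+1},\qquad h=1+t^2-2ts,\qquad N=\Big\lfloor\frac{(1-t^2)^{-(n-1)/2}}m\Big\rfloor .$$

Then $1\le h<\lambda(1-t^2)$. Let $X$ consist of $m$ independent uniform points of $\mathcal S$. Condition (L1) fails with probability at most $Nm\kappa(t)\le1/2$. Condition (L2) holds if each $e_i$ has inner product at least $s$ with some point of $X$. This fails with probability at most $Ne^{-m\kappa(s)}\le Ne^{-n^2/4}$. Hence Lemma 2.1 applies for large $n$, and

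$$N^{2/n}\to\frac{1-s^2}{1-t^2}=\frac{\lambda+1}2\cdot\frac{1-s^2}{1-t_0s/2}>\frac{\lambda+1}2.\qquad∎$$

*Remark.* The bound for two minimizers also holds for randomized methods. Choose $z$ uniformly, and let $f(x)=1+\|x\|^2$ except that $f(\pm z)=0$. Suppose $1+t^2<\lambda(1-t^2)$. If a center $\|q\|e$ satisfies $|\langle e,z\rangle|\le t$, then $te$ has a lower proximal value than $\pm z$, and the answer does not depend on $z$. Thus $N$ steps succeed with probability at most $2(N+1)\kappa(t)$.

## 3. Lower bound for convex solution sets

For $X=\{z\}$, the value $h=1+3t^2$ is forced by the directions with $\langle e_i,z\rangle$ close to $-t$. We will stretch $X$ toward each of them. There may be exponentially many such directions, arranged arbitrarily, and the stretched set must still satisfy (L1) with $P$ very close to $t$. The next lemma shows that the cost is of second order.

Let $t_0^2=(\lambda-1)/(\lambda+3)$ and $t\in[t_0,(1+t_0)/2]$. Constants in this section depend only on $\lambda$. Given $e_1,\dots,e_N$ and $z$ in $\mathcal S$, define

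$$g(x)=\max_i|\langle e_i,x\rangle|,\qquad a_i=-\langle e_i,z\rangle,\qquad w_i=\frac{a_i(e_i+a_iz)}{1-a_i^2}.$$

The function $g$ is a 1-Lipschitz seminorm. When $|a_i|\le t$,

$$\langle w_i,z\rangle=0,\qquad\langle w_i,e_i\rangle=a_i,\qquad\|w_i\|\le L:=t/\sqrt{1-t^2}.\tag{3.1}$$

**Lemma 3.1.** *There is a constant $C_1$ with the following property. Fix a sufficiently small $\theta>0$, and put $s=(1-\theta^5)t$. If $n$ is large and $N\le(1-t^2)^{-(n-1)/2}/n$, then for any $e_1,\dots,e_N\in\mathcal S$ there is $z\in\mathcal S$ such that $g(z)\le t$ and*

$$g(z+\theta w_i)\le t+C_1\theta^2\quad\text{whenever }a_i\ge s.$$

*Proof.* Let $z$ and $\xi$ be independent and uniform on $\mathcal S$. We compare every $g(z+\theta w_i)$ with the single function

$$\Phi(z)=\mathbb E_\xi\,g\big((1-\theta)z+\sigma\xi\big),\qquad\sigma^2=1+\theta^2L^2-(1-\theta)^2.$$

By (1.5), $\Pr\{g(z)>t\}\le1/n$, so $\mathbb Eg(z)\le t+1/n$. The vector $(1-\theta)z+\sigma\xi$ has a rotation invariant law and mean square length $1+\theta^2L^2$. Therefore $\mathbb E\Phi\le(t+1/n)\sqrt{1+\theta^2L^2}$. By (1.6), with probability tending to one,

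$$g(z)\le t\quad\text{and}\quad\Phi(z)\le t+(L^2+1)\theta^2.\tag{3.2}$$

Fix $i$ and condition on $a_i=a\in[s,t]$. Then $z=-ae_i+\sqrt{1-a^2}\,\zeta$, with $\zeta$ uniform on the unit sphere of $e_i^\perp$. By (3.1),

$$z+\theta w_i=-(1-\theta)ae_i+\beta\zeta,$$

where $\beta\ge0$ does not depend on $\zeta$ and

$$\beta^2\le\bar\beta^2:=(1-\theta)^2(1-a^2)+\sigma^2.$$

On the other hand,

$$(1-\theta)z+\sigma\xi=-(1-\theta)ae_i+\big[(1-\theta)\sqrt{1-a^2}\,\zeta+\sigma\xi\big].$$

The component of the bracket along $e_i$ tends to zero in mean. Its component in $e_i^\perp$ has a rotation invariant law, and its length tends to $\bar\beta$ in mean. Both limits are uniform in $a$. The function $r\mapsto\mathbb Eg(-(1-\theta)ae_i+r\zeta)$ is even and convex, hence nondecreasing for $r\ge0$. It follows that

$$\mathbb E\big[g(z+\theta w_i)-\Phi(z)\mid a_i=a\big]\le o(1).$$

When $\theta L\le1$, the difference inside the expectation is 3-Lipschitz in $\zeta$. By (1.6), for large $n$ it exceeds $\theta^2$ with conditional probability at most $2e^{-c'\theta^4n}$, where $c'>0$ is absolute. The probability that this happens for some $i$ with $a_i\in[s,t]$ is at most

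$$2N\kappa(s)e^{-c'\theta^4n}\le\Big(\frac{1-s^2}{1-t^2}\Big)^{(n-1)/2}e^{-c'\theta^4n}\le e^{O(\theta^5)n-c'\theta^4n}.$$

For small $\theta$ this tends to zero. Together with (3.2), it proves the lemma. ∎

**Theorem 3.2.** *If $\epsilon\le\lambda^{-1/2}$, then $\liminf N(\mathcal X_c)^{2/n}>(\lambda+3)/4$.*

*Proof.* Let $N=\lfloor(1-t^2)^{-(n-1)/2}/n\rfloor$ and $\delta=\theta^5$. Given $e_1,\dots,e_N$, take $z$ from Lemma 3.1 and set

$$X=\operatorname{conv}\big(\{z\}\cup\{z+\delta w_i:a_i\ge s\}\big).$$

This set contains $z$ and lies in the hyperplane $\langle x,z\rangle=1$, so (L0) holds. If $a_i\ge s$, convexity of $g$ gives

$$g(z+\delta w_i)\le(1-\delta/\theta)g(z)+(\delta/\theta)g(z+\theta w_i)\le P:=t+C_1\delta\theta.$$

Hence (L1) holds.

If $a_i<s$, then $\|Pe_i-z\|^2\le1+P^2+2Ps$. If $a_i\ge s$, then (3.1) gives

$$\|Pe_i-z-\delta w_i\|^2=1+P^2+2P(1-\delta)a_i+\delta^2\|w_i\|^2.$$

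Since $(1-\delta)a_i\le s$, condition (L2) holds with $h=1+P^2+2Ps+\delta^2L^2$. Finally,

$$\lambda(1-P^2)-h=\big[\lambda(1-t^2)-1-3t^2\big]+2t^2\delta+O(\delta\theta).$$

Fix $\theta$ so small that the last two terms sum to at least $t_0^2\delta$. The bracket vanishes at $t_0$, so the whole expression is positive for some $t>t_0$. Lemma 2.1 now gives the lower limit $1/(1-t^2)>(\lambda+3)/4$. ∎

## 4. Upper bounds based on elimination

We use the functional Santaló inequality in the form proved by Lehec [6].

**Proposition 4.1.** *Let $\varphi,\psi\ge0$ be integrable Borel functions on $\mathbb R^n$ with $\varphi(x)\psi(y)\le e^{-\langle x,y\rangle}$ for all $x,y$. If $\varphi$ has barycenter $0$, then $\int\varphi\int\psi\le(2\pi)^n$.*

It implies that a measure with no heavy caps contains two parts that a proximal step can tell apart.

**Lemma 4.2.** *Let $b>1$ and $0<\eta<1$, and let $n$ be large in terms of $b$ and $\eta$. Let $\nu$ be a finitely supported probability measure on $\mathcal S$ with $\nu\{z:\langle z,e\rangle\ge\eta\}\le\eta^2$ for every $e\in\mathcal S$. Then there are sets $Y_1,Y_2$, each of mass at least $b^{-n/2}$, whose conditional means $c_1,c_2$ satisfy*

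$$V:=1-\|c_1\|^2\le\frac1b+O(\eta),\qquad A:=1-\langle c_1,c_2\rangle\ge1-\frac1b+bV-O(\eta).\tag{4.1}$$

*The implied constants depend only on $b$.*

*Proof.* Let $Z$ have law $\nu$, and let $U$ be independent and uniform in $\mathcal B_1(0)$. For every event $E$ of positive probability, the hypothesis gives

$$\|\mathbb E[Z\mid E]\|\le\eta+\eta^2/\Pr(E).\tag{4.2}$$

The same holds for $U$ when $n$ is large.

Put $\omega=b^{-n/2}$ and $H_r=\{y:\nu(\mathcal B_r(y))\ge\omega\}$. If $H_\eta$ contains a point $y$, take $Y_1=\mathcal B_\eta(y)$ and $Y_2=\mathcal S$. Then $V\le\eta^2$ and $A\ge1-2\eta$, which gives (4.1). We may therefore assume that $H_\eta$ is empty.

We first choose a radius. The vector $Z+rU$ lies in $\mathcal B_{1+r}(0)$ and has density $\nu(\mathcal B_r(y))/\operatorname{vol}\mathcal B_r(0)$. Hence $\chi(r)=\Pr\{Z+rU\in H_r\}$ satisfies

$$1-\chi(r)\le\omega(1+1/r)^n\le1/2\qquad\text{for }r\ge\bar r:=2/(\sqrt b-1),$$

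while $\chi(\eta)=0$. If $Z+(r+\eta)U\in H_{r+\eta}$, then $Z+rU\in H_{r+2\eta}$. Thus

$$\chi(r+\eta)\le\chi(r)+\Pr\{Z+rU\in H_{r+2\eta}\setminus H_r\}.$$

Summing over $r=\eta,2\eta,\dots$ yields $r\in[\eta,\bar r]$ such that, with $W=H_{r+2\eta}\setminus H_r$, the event $E=\{Z+rU\in W\}$ has probability at least $\eta/(2\bar r)$. By (4.2), $m=\mathbb E[Z+rU\mid E]$ has norm $O(\eta)$.

Next we find two negatively correlated points of $W$. The function

$$\varphi(y)=\omega^{-1}\nu(\mathcal B_r(y+m))\,\mathbf 1_W(y+m)$$

is at most $1$ and has barycenter $0$. By Stirling's formula,

$$\Big(\int\varphi\Big)^{2/n}=\big(\omega^{-1}\Pr(E)\operatorname{vol}\mathcal B_r(0)\big)^{2/n}=(1+o(1))\frac{2\pi e\,br^2}n.$$

Let $Q$ be the supremum of $-\langle y_1-m,y_2-m\rangle$ over $y_1,y_2\in W$. Put $k=n/(br^2)$ and $\psi(y)=e^{-kQ}\varphi(-y/k)$. Proposition 4.1 applies and gives $k^ne^{-kQ}(\int\varphi)^2\le(2\pi)^n$. Taking $n$th roots, we obtain $Q\ge(1-o(1))br^2$. Since $W\subset\mathcal B_{3+\bar r}(0)$, there are $y_1,y_2\in W$ with

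$$\langle y_1,y_2\rangle\le-br^2+O(\eta).\tag{4.3}$$

Take $Y_i=\mathcal B_{r+2\eta}(y_i)$, labeled so that $\|c_1\|\ge\|c_2\|$. Averaging $\|z-y_i\|^2$ over $Y_i$ gives

$$1-2\langle c_i,y_i\rangle+\|y_i\|^2\le r^2+O(\eta).$$

Write $c_\pm=(c_1\pm c_2)/2$ and $y_\pm=(y_1\pm y_2)/2$. Average over $i$ and eliminate $r^2$ by (4.3). The result is

$$\begin{aligned}1-O(\eta)&\le2\langle c_+,y_+\rangle-\Big(1+\frac1b\Big)\|y_+\|^2+2\langle c_-,y_-\rangle-\Big(1-\frac1b\Big)\|y_-\|^2\\&\le\frac b{b+1}\|c_+\|^2+\frac b{b-1}\|c_-\|^2.\end{aligned}\tag{4.4}$$

Let $\bar V=1-\|c_+\|^2-\|c_-\|^2$, so that $\bar V\ge V$. The last expression in (4.4) is at most $b(1-\bar V)/(b-1)$, which gives the first part of (4.1). For the second part, substitute $\|c_+\|^2=1-(A+\bar V)/2$ and $\|c_-\|^2=(A-\bar V)/2$ in (4.4), and multiply by $(b^2-1)/b$. This gives $b-1/b-O(\eta)\le b-1+A-b\bar V$. ∎

In the rest of this section, $b$ is fixed and all steps use $\lambda'=\lambda$. The implied constants and the positive constants $\gamma,\gamma_1$ depend only on $\lambda$ and $b$. We take $\eta$ sufficiently small in terms of these, and then $n$ sufficiently large. Set

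$$\rho=1-\eta^2/6,\qquad\tau=1/(nM),$$

where $\log M=o(n)$, and $M=1$ in the convex case. The next two lemmas assume the following:

(A0) A number $\ell$ with $|\ell-f^*|\le4\lambda\eta$ is known.

(A1) A point $\bar x\in X$ nearest to $0$ satisfies $\rho<\|\bar x\|\le1$, and $z^*\in\mathcal S$ is within $\eta^2/6$ of $\bar x/\|\bar x\|$.

(A2) A finitely supported probability measure $\nu$ on $\mathcal S$ is known, and $\nu\{z:\langle z,e\rangle\ge\eta\}<\tau$ for every $e\in\mathcal S$.

Consider a step with $\|q\|\le3$. By (1.4), $\|p\|\le7$ and $f(p)-f^*\le16\lambda$. Define the computable quantities

$$v=f(p)-\ell,\qquad G_1(z)=v+\lambda\|p-q\|^2-\lambda\|z-q\|^2.$$

Since $\|z^*-\bar x\|\le\eta^2/3$, (1.4) also gives

$$G_1(z^*)\le O(\eta),\qquad D(p,X)^2\le v+O(\eta).\tag{4.5}$$

A *cut* is a set of $\nu$-mass at least $b^{-n/2}/(8n)$ that does not contain $z^*$.

**Lemma 4.3.** *Assume* (A0)–(A2)*. Suppose either that $X$ is a singleton and $b>(\lambda+3)/4$, or that $X$ is convex and $b>b_c$. Then one step produces a cut.*

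*Proof.* Put $d(z,p)=\|z-p\|^2$ in the singleton case and $d(z,p)=(1-\langle z,p\rangle)_+^2$ in the convex case. A convex $X$ lies in the half-space $\langle x,\bar x\rangle\ge\|\bar x\|^2$. So in both cases $d(z^*,p)\le D(p,X)^2+O(\eta)$. By (4.5), the function $G_2(z)=d(z,p)-v$ satisfies $G_2(z^*)\le O(\eta)$.

Take $Y_1,Y_2$ from Lemma 4.2, write $\mathbb E_i$ for the conditional mean over $Y_i$, and let $\Psi(p)=\mathbb E_2d(z,p)$. We claim that, possibly after replacing $Y_2$ by $\mathcal S$,

$$\Psi(c_1)-\lambda V\ge4\gamma.\tag{4.6}$$

In the singleton case, $\Psi(c_1)=2A-V$. By (4.1), the left side of (4.6) is at least

$$2(1-1/b)+(2b-1-\lambda)V-O(\eta).$$

The affine function of $V$ here is positive at $V=0$ and equals $(4b-3-\lambda)/b>0$ at $V=1/b$. This proves (4.6).

In the convex case, Jensen's inequality gives $\Psi(c_1)\ge A^2$. It suffices to bound $A-\sqrt{\lambda V}$ below by a positive constant. With $u=\sqrt V$, (4.1) gives

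$$A-\sqrt{\lambda V}\ge1-1/b+bu^2-\sqrt\lambda\,u-O(\eta).$$

There are three cases.

- If $\lambda\ge4$, the quadratic is at least $1-(1+\lambda/4)/b>0$.
- If $\lambda<4$ and $u\ge1/b$, the quadratic is increasing in $u$, so it is at least $1-\sqrt\lambda/b>0$.
- If $\lambda<4$ and $u<1/b$, replace $Y_2$ by $\mathcal S$. Then $A\ge1-2\eta$ by (4.2), so $A-\sqrt{\lambda V}\ge1-\sqrt\lambda/b-2\eta$.

This proves the claim.

Now take a step at $q=c_1+\nabla\Psi(c_1)/(2\lambda)$. Since $\|\nabla\Psi(c_1)\|\le4$, we have $\|q\|\le3$. The function $\Psi$ is convex, so $c_1$ minimizes $\Psi+\lambda\|\cdot-q\|^2$. Whatever the answer,

$$\mathbb E_1G_1+\mathbb E_2G_2=\Psi(p)+\lambda\|p-q\|^2-\lambda\|c_1-q\|^2-\lambda V\ge\Psi(c_1)-\lambda V\ge4\gamma.$$

Hence $\mathbb E_iG_i\ge2\gamma$ for some $i$. Both functions are bounded on $\mathcal S$ by a constant $C$. The set $\{G_i>\gamma\}$ therefore has mass at least $(\gamma/C)b^{-n/2}$. It excludes $z^*$ when $\eta$ is small, so it is a cut for large $n$. ∎

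With several isolated minimizers, a low value $f(p)$ may be explained by a minimizer other than $\bar x$. The next lemma lets us charge such an answer to that minimizer.

**Lemma 4.4.** *Assume* (A0)–(A2) *and $b>(\lambda+1)/2$. Let $e_1,\dots,e_J\in\mathcal S$ be given, with $J\le1/(4\tau)$. Then one step produces either*

(i) *a cut, or*

(ii) *a point $y$ and a vector $e\in\mathcal S$ with $\langle e,e_j\rangle\le2\eta$ for all $j$, such that $D(y,X)\le\rho$ or $\langle x,e\rangle\ge\gamma_1\|x\|$ for some $x\in X$.*

*Proof.* Let $t=\sqrt{1-1/b}$ and $4\gamma=1+t^2-\lambda(1-t^2)>0$. Draw $z$ from $\nu$, and then draw $e$ uniformly from the cap $\langle e,z\rangle\ge t$. We can write $e=sz+\sqrt{1-s^2}\,\xi$, where $s\in[t,1]$ and $\xi$ is uniform on the unit sphere of $z^\perp$. By (A2) and (1.5),

$$\Pr\{\langle e,e_j\rangle>2\eta\}\le\tau+(1-\eta^2)^{(n-2)/2}\le2\tau.$$

So all $J$ inequalities $\langle e,e_j\rangle\le2\eta$ hold with probability at least $1/2$. The density of $e$ with respect to the uniform probability measure is $\nu(C_e)/\kappa(t)$, where $C_e=\{z:\langle z,e\rangle\ge t\}$. Hence some $e$ satisfies these inequalities and also

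$$\nu(C_e)\ge\kappa(t)/2\ge b^{-n/2}/(8n).$$

Take a step at $q=(1+1/\lambda)te$, and let $a=\langle p,e\rangle_+$.

Suppose that $v\ge1+a^2-2\gamma$. The function $r\mapsto r_+^2+\lambda(r-\|q\|)^2$ is minimized at $r=t$, so

$$v+\lambda\|p-q\|^2\ge1-2\gamma+t^2+t^2/\lambda.$$

For $z\in C_e\cap\mathcal S$, we have $\lambda\|z-q\|^2\le\lambda(1-t^2)+t^2/\lambda$, and thus $G_1(z)\ge2\gamma$. By (4.5), $C_e$ is a cut.

Suppose instead that $v<1+a^2-2\gamma$. Let $y=p-ae$, and let $x\in X$ be nearest to $p$. Since $a\langle y,e\rangle=0$, (4.5) gives

$$\|x-y\|^2=\|x-p\|^2-a^2+2a\langle x,e\rangle\le1-2\gamma+2a\langle x,e\rangle+O(\eta).$$

If $D(y,X)>\rho$, it follows that $2a\langle x,e\rangle\ge\gamma$. Since $a\le7$ and $\|x\|\le7+4\sqrt\lambda$, (ii) holds with $\gamma_1=\gamma/(98+56\sqrt\lambda)$. ∎

**Theorem 4.5.** *Fix $b$, and suppose that one of the following holds:*

(B0) $\mathcal X=\mathcal X_1$ *and* $b>(\lambda+3)/4$.

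(B1) $\mathcal X=\mathcal X_c$ *and* $b>b_c$.

(B2) $\mathcal X=\mathcal X_M$, $\log M=o(n)$, *and* $b>(\lambda+1)/2$.

*Then, uniformly in $\epsilon\in(0,1)$,*

$$N(\mathcal X)\le e^{o(n)}b^{n/2}\lceil\log_2(1/\epsilon)\rceil.$$

*Proof.* Call a step *good* if it returns $p$ with $f(p)-f^*\le1/4$. If some step is good, the returned point of lowest value is within $1/2$ of $X$. The problem and the steps are invariant under $f\mapsto R^{-2}f(c+R\,\cdot)$. It therefore suffices to make a good step within $e^{o(n)}b^{n/2}$ steps, and then rescale and repeat.

By (1.4), one step at $x_0$ locates $f^*$ in an interval of length $\lambda$. For each $\ell$ in a grid of spacing $\eta$ covering that interval, we run the following procedure with $(c,R)=(x_0,1)$.

*Procedure* $\mathrm{Search}(c,R)$. If $\lambda R^2\le1/4$, take one step at $c$ and stop. Otherwise, rescale $f$ and $\ell$ so that $c=0$ and $R=1$, and run $\mathrm{Search}(0,\rho)$. Let $Y$ be an $(\eta^2/6)$-net of $\mathcal S$ with $\log|Y|\le\Lambda:=n\log(18/\eta^2)$, and start an empty list of directions. While $Y$ is nonempty, let $\nu$ be uniform on $Y$ and proceed as follows.

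(S1) If some $e\in\mathcal S$ has $\nu\{z:\langle z,e\rangle\ge\eta\}\ge\tau$, run $\mathrm{Search}(\eta e,\rho)$ and delete this cap from $Y$.

(S2) Otherwise, take the step of Lemma 4.3 under (B0) or (B1). Under (B2), take the step of Lemma 4.4 with the current list. Delete the resulting cut, if there is one.

(S3) If alternative (ii) of Lemma 4.4 occurs instead, run $\mathrm{Search}(y,\rho)$ and append $e$ to the list.

An invocation is stopped if it exceeds $1+\Lambda/\tau$ executions of (S1), or $1+8n\Lambda b^{n/2}$ attempted cuts in (S2), or $1/(4\tau)$ executions of (S3). The recursion depth depends only on $\lambda$ and $\eta$, and each invocation makes $e^{o(n)}$ recursive calls. So the total number of steps is at most $e^{o(n)}b^{n/2}$ for every $\ell$.

Now fix $\ell$ with $|\ell-f^*|\le\eta$. We show by induction on the remaining depth that $\mathrm{Search}(c,R)$ makes a good step whenever $D(c,X)\le R$. Here goodness refers to the scale of the outermost call. The case $\lambda R^2\le1/4$ follows from (1.4).

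In the other case, suppose that no good step occurs. By induction, the center of every recursive call is farther than $\rho$ from $X$. Thus (A1) holds for some $z^*\in Y$. Condition (A0) holds because $R^{-2}<4\lambda$.

The point $z^*$ is never deleted. Cuts exclude it by definition. If $\langle z^*,e\rangle\ge\eta$ in (S1), then

$$D(\eta e,X)\le\|\eta e-z^*\|+\eta^2/3\le\sqrt{1-\eta^2}+\eta^2/3\le\rho,$$

which has been ruled out.

Next, each listed direction $e$ satisfies $\langle x,e\rangle\ge\gamma_1\|x\|$ for some $x\in X$, and $x\ne0$ by (A1). If $k$ listed directions share the same $x$, the norm of their sum is at least $k\gamma_1$ and at most $(k+2\eta k^2)^{1/2}$. For $\eta\le\gamma_1^2/4$, this gives $k\le2/\gamma_1^2$. The list thus has at most $2M/\gamma_1^2$ entries, and for large $n$ the limit on (S3) is not reached.

Each execution of (S1) removes at least the fraction $\tau$ of $Y$, and each cut removes at least the fraction $b^{-n/2}/(8n)$. So $Y$ becomes empty before either remaining limit is exceeded. This contradicts $z^*\in Y$. ∎

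Letting $b$ decrease to its threshold and using Theorems 2.2 and 3.2, we obtain (1.2), (1.3), and the limit $(\lambda+3)/4$ for $M=1$.

## 5. Final discussion

With exact steps and the global error bound (1.1), the dimension-free convergence of [4, Thm. 3.2] holds for $\mu<2\alpha$. When all parameters are at least some $\mu>2\alpha$, no deterministic choice of centers and parameters recovers it. In an infinite dimensional Hilbert space, no uniform bound on the number of steps is then possible, since our examples extend from $\mathbb R^n$ by adding $\alpha\|x_\perp\|^2$.

Beyond this threshold, the shape of the solution set determines the cost. A second minimizer doubles the excess of the base over $1$, from $(\lambda-1)/4$ to $(\lambda-1)/2$. Subexponentially many further minimizers leave the base unchanged. Convexity of the solution set removes part of this increase, but never all of it.

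The exact base for convex solution sets is not determined here. The proof of Theorem 3.2 chooses $X$ after seeing all the centers, so it does not apply to randomized methods. Whether such methods attain $(\lambda+3)/4$ on convex solution sets remains open.
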